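# An elementary proof of the sampling theorem for band-limited surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Zou and Jacob that an irreducible surface of bandwidth $\Lambda$ is determined by $|\Lambda|-1$ random samples. Beyond linear algebra, the proof uses only Gauss's lemma and the implicit function theorem. It gives probability one in every dimension, and allows singular and disconnected surfaces. For a union of irreducible surfaces, the same tools give the exact rank of the feature matrix. This proves the sampling conditions stated by Zou and Jacob for two components. We show that those conditions are insufficient for three or more components, and replace them with necessary and sufficient ones.

## 1. Introduction

A common model for high dimensional data places it on the zero set of a band-limited function. Each data point then imposes one linear equation on the Fourier coefficients of that function. The sampling problem is to decide when these equations determine the coefficients up to scale.

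Zou and Jacob [1] stated answers for **(a)** an irreducible surface, in their Theorem 3, and **(b)** a union of irreducible surfaces, in their Theorem 4. That paper contains no proofs. Its extended version [2] develops the theory through minimal polynomials, and assumes that irreducible surfaces are connected [2, footnote 1]. We have not compared our argument with the appendices of [2].

The closest general result is due to Pauwels, Putinar and Lasserre [3, Theorem 2]. They show that enough random samples on an irreducible real algebraic set almost surely attain the largest possible rank. Their argument rests on the regular locus of the set, its area measure, and the Zariski density of a regular neighborhood, which they justify by the complex analytic Nullstellensatz and flatness. To deduce (a), one must also show that the real zero set is irreducible and identify the polynomials that vanish on it.

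The present proof simplifies this route in three ways. **(i)** One elementary lemma replaces all of these geometric steps. It needs no dimension theory, Nullstellensatz or minimal polynomials, and singular points need no separate treatment. **(ii)** No area measure is constructed, and connectedness plays no role. **(iii)** Unions are handled by a single observation about linear relations among the feature vectors, which gives necessity and sufficiency together.

Several ingredients have precedents. The content of Lemma 2 is known through algebraic geometry: see Ongie and Jacob [4, Appendix A] for curves, and Agler, McCarthy and Stankus [5, Theorem 2.4] for a closely related statement in any dimension. Our proof of it combines classical elimination, which Bär [6] also used to bound nodal sets, with the lowest nonvanishing derivative argument found in Mityagin [7]. Adding one sample at a time, as in Theorem 3, is standard [8, 9]. The formula in Theorem 4 is a random version of Rado's transversal theorem [10], in the spirit of Lovász's generic points on flats [11]. None of these results is assumed below.

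## 2. Background

For a finite set $\Gamma\subset\mathbb Z^n$, let $\mathcal B_\Gamma$ be the space of trigonometric polynomials
$$
\eta(\mathbf x)=\mathbf c^T\phi_\Gamma(\mathbf x),\qquad
\phi_\Gamma(\mathbf x)=\big[\exp(j2\pi\mathbf k^T\mathbf x)\big]_{\mathbf k\in\Gamma},\qquad \mathbf c\in\mathbb C^{|\Gamma|}.
$$
These are Laurent polynomials in $z_l=\exp(j2\pi x_l)$. Divisibility refers to the ring of Laurent polynomials, which has unique factorization and whose units are the monomials. As in [1], $\psi$ is *irreducible* if, after removing a monomial factor, it is an irreducible polynomial in $\mathbb C[z_1,\dots,z_n]$ other than a monomial. Its zero set $\mathcal S\subset[0,1)^n$ is then an *irreducible surface*.

The *bandwidth* $\Lambda(\eta)$ of $\eta\ne0$ is the smallest rectangular subset of $\mathbb Z^n$ containing its frequencies. The highest powers of $z_l$ add under multiplication, and so do the lowest. Hence $\Lambda(\psi\eta)=\Lambda(\psi)+\Lambda(\eta)$. If $\psi$ has bandwidth $\Lambda$ and $\Gamma$ is rectangular, it follows that
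$$
\{\eta\in\mathcal B_\Gamma:\ \psi\mid\eta\}=\psi\cdot\mathcal B_{\Gamma:\Lambda},
\qquad \Gamma:\Lambda=\{\mathbf k:\ \mathbf k+\Lambda\subset\Gamma\}. \tag{1}
$$
In particular, the only multiples of $\psi$ in $\mathcal B_\Lambda$ are its scalar multiples.

The sampling distribution is not specified in [1]. We use the following weak requirement.

**Definition 1.** A *random sample* of $\mathcal S$ is a random point of $\mathcal S$ whose law gives zero mass to every smooth submanifold of $\mathbb R^n$ of codimension two.

Any law with a density with respect to surface measure, that is, $(n-1)$-dimensional Hausdorff measure on $\mathcal S$, qualifies. The density may be concentrated on a small patch. For planar curves, any law without atoms qualifies. Different samples may have different laws.

**Lemma 2.** *Let $\psi$ be irreducible, and let $\eta$ be a trigonometric polynomial not divisible by $\psi$. Then $\eta$ is almost surely nonzero at a random sample of the zero set of $\psi$.*

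*Proof.* We cover the common zeros of $\psi$ and $\eta$ by countably many submanifolds of codimension two.

After multiplication by monomials, $\psi$ and $\eta$ are coprime polynomials in $z_1,\dots,z_n$. Fix $l$. By Gauss's lemma, they remain coprime as polynomials in $z_l$ over the field of rational functions in the other variables. Clearing denominators in Bézout's identity gives a nonzero polynomial $r_l=a_l\psi+b_l\eta$ that does not involve $z_l$. Thus $\rho_l=|r_l|^2$ is a nonzero real trigonometric polynomial that is independent of $x_l$ and vanishes at all common zeros. If $n=1$, it is constant, so there are none.

Let $\mathbf x$ be a common zero. Since $\rho_l$ is analytic, some partial derivative of $\rho_l$ is nonzero at $\mathbf x$. Take one of least order and omit one differentiation. This gives a partial derivative $g_l$ of $\rho_l$, possibly $\rho_l$ itself, with
$$
g_l(\mathbf x)=0,\qquad \nabla g_l(\mathbf x)\neq0,\qquad \partial g_l/\partial x_l\equiv0 .
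$$
The nonzero vectors $\nabla g_1(\mathbf x),\dots,\nabla g_n(\mathbf x)$ cannot all be parallel, since a common direction would have every coordinate zero. Hence $\mathbf x$ belongs to a set
$$
\{g=h=0,\ \ \nabla g\text{ and }\nabla h\text{ linearly independent}\},
$$
where $g$ and $h$ are among the partial derivatives of $\rho_1,\dots,\rho_n$. There are countably many such sets, and each is a submanifold of codimension two by the implicit function theorem. ∎

## 3. Surface recovery from samples

Given samples $\mathbf X=(\mathbf x_1,\dots,\mathbf x_N)$, let $\Phi_\Gamma(\mathbf X)$ be the feature matrix with columns $\mathbf v_t=\phi_\Gamma(\mathbf x_t)$. For $A\subset\{1,\dots,N\}$, put
$$
\mathcal K_A=\{\eta\in\mathcal B_\Gamma:\ \eta(\mathbf x_t)=0\text{ for all }t\in A\}.
$$
We write $\mathcal K$ when $A$ contains all the indices, so that $\dim\mathcal K=|\Gamma|-\operatorname{rank}\Phi_\Gamma(\mathbf X)$.

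As in [1], the zero set of a polynomial $\psi$ of bandwidth $\Lambda$ is *uniquely recovered* when
$$
\operatorname{rank}\Phi_\Lambda(\mathbf X)=|\Lambda|-1, \tag{2}
$$
that is, when $\mathcal K=\mathbb C\psi$ for $\Gamma=\Lambda$. All events below are rank conditions on matrices that depend continuously on the samples, and are therefore measurable.

### 3.1. Irreducible surfaces

The following is Theorem 3 of [1].

**Theorem 3.** *Let $\mathcal S$ be the zero set of an irreducible trigonometric polynomial $\psi$ of bandwidth $\Lambda$. If $N\ge|\Lambda|-1$, then $N$ independent random samples of $\mathcal S$ satisfy (2) with probability one.*

*Proof.* Take $\Gamma=\Lambda$ and condition on the first $m$ samples. The space $\mathcal K_{\{1,\dots,m\}}$ contains $\psi$. If its dimension exceeds one, then by (1) it contains some $\eta$ not divisible by $\psi$. By independence and Lemma 2, $\eta(\mathbf x_{m+1})\ne0$ almost surely, so the next sample lowers the dimension by one. The dimension starts at $|\Lambda|$, and therefore equals one after $|\Lambda|-1$ samples. ∎

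For an arbitrary finite $\Gamma$, the same argument lowers the dimension until only multiples of $\psi$ remain. If these form a subspace of $\mathcal B_\Gamma$ of dimension $d$, then almost surely
$$
\operatorname{rank}\Phi_\Gamma(\mathbf X)=\min\{N,\ |\Gamma|-d\}. \tag{3}
$$
For rectangular $\Gamma$ we have $d=|\Gamma:\Lambda|$, which covers an overestimated bandwidth. If $\Gamma\subset\Lambda$ contains the frequencies of $\psi$, then $d=1$. Thus Theorem 3 also holds when bandwidth is taken to mean the exact Fourier support.

**Remark.** Definition 1 excludes no irreducible $\psi$ for which (2) can hold. Suppose that some points of $\mathcal S$ satisfy (2), so that every element of $\mathcal B_\Lambda$ vanishing on $\mathcal S$ lies in $\mathbb C\psi$. Choose $\mathbf s$ with $\mathbf s-\Lambda=\Lambda$. Then $\exp(j2\pi\mathbf s^T\mathbf x)\overline\psi\in\mathbb C\psi$, so a nonzero constant multiple of $\exp(-j\pi\mathbf s^T\mathbf x)\psi$ is real. The first derivatives of $\psi$ cannot all vanish on $\mathcal S$, since they would then lie in $\mathbb C\psi$ and $\psi$ would be a monomial. Hence $\mathcal S$ contains a smooth hypersurface patch, from which random samples can be drawn.

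### 3.2. Union of irreducible surfaces

Let $\mathcal S_1,\dots,\mathcal S_M$ be distinct irreducible surfaces, defined by irreducible polynomials $\psi_1,\dots,\psi_M$. Their union $\mathcal S$ is the zero set of $\psi=\psi_1\cdots\psi_M$, whose bandwidth we denote by $\Lambda$. For $I\subset\{1,\dots,M\}$, let
$$
\psi_I=\prod_{i\in I}\psi_i,\qquad \Lambda_I=\Lambda(\psi_I),\qquad
d_I=\dim\{\eta\in\mathcal B_\Gamma:\ \psi_I\mid\eta\},
$$
with $\psi_\emptyset=1$.

**Theorem 4.** *Draw $N_i$ random samples from each $\mathcal S_i$, all independently. For any finite $\Gamma$, almost surely*
$$
\dim\mathcal K=\max_{J\subset\{1,\dots,M\}}\Big(d_J-\sum_{i\notin J}N_i\Big). \tag{4}
$$
*In particular, $\mathcal S$ is uniquely recovered with probability one if*
$$
\sum_{i\in I}N_i\ \ge\ |\Lambda_I|-1\qquad\text{for every nonempty }I\subset\{1,\dots,M\}. \tag{5}
$$
*If (5) fails, then (2) fails for every placement of the samples.*

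*Proof.* The multiples of $\psi_J$ vanish at all samples drawn from components in $J$. Each remaining sample imposes at most one linear condition on them. This gives "$\ge$" in (4), for every placement of the samples.

For the reverse inequality, let $i(t)$ be the index of the component from which $\mathbf x_t$ is drawn. Almost surely, for all $A$ and all $t\notin A$,
$$
\mathbf v_t\in\operatorname{span}\{\mathbf v_s:s\in A\}
\quad\Longrightarrow\quad
\psi_{i(t)}\text{ divides every element of }\mathcal K_A. \tag{6}
$$
To see this, fix one of the finitely many pairs $(A,t)$ and condition on the samples in $A$. If some $\eta\in\mathcal K_A$ is not divisible by $\psi_{i(t)}$, Lemma 2 gives $\eta(\mathbf x_t)\ne0$ almost surely. The coefficient vector of $\eta$ then annihilates the span but not $\mathbf v_t$.

Now let $D$ be the set of indices that occur with nonzero coefficient in some linear relation among $\mathbf v_1,\dots,\mathbf v_N$, and let $J=\{i(t):t\in D\}$. Every relation involves only indices in $D$, which has two consequences.

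First, each $\mathbf v_t$ with $t\in D$ lies in the span of the columns indexed by $D\setminus\{t\}$. By (6), every element of $\mathcal K_D$ is divisible by each $\psi_i$ with $i\in J$, and hence by $\psi_J$. Thus $\dim\mathcal K_D\le d_J$.

Second, the columns outside $D$ are linearly independent modulo the span of those in $D$. They include all samples drawn from components outside $J$. Therefore
$$
\dim\mathcal K=\dim\mathcal K_D-(N-|D|)\le d_J-\sum_{i\notin J}N_i,
$$
which proves (4).

Finally, take $\Gamma=\Lambda$ and let $I$ be the complement of $J$. Since $\Lambda=\Lambda_I+\Lambda_J$, equation (1) gives $d_J=|\Lambda_I|$. The right side of (4) becomes $\max_I\big(|\Lambda_I|-\sum_{i\in I}N_i\big)$. The empty set contributes one, so this maximum equals one exactly when (5) holds. ∎

When (2) fails, the zero set itself is ambiguous. In that case $\mathcal K$ contains some $\eta$ not divisible by one of the $\psi_i$. Its zero set passes through all the samples but, by Lemma 2, does not contain $\mathcal S_i$.

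Theorem 4 of [1] imposes (5) only for single components and for the whole union. For $M\le2$ these are all the nonempty subsets, so that theorem follows as stated. Its necessity claim follows for every $M$. Its sufficiency claim is false for $M\ge3$, as the next example shows.

**Example.** Consider the three smooth planar curves defined by
$$
\psi_i(\mathbf x)=\cos2\pi x_1+\cos2\pi x_2-a_i,\qquad (a_1,a_2,a_3)=(\tfrac12,1,\tfrac32).
$$
Up to a monomial, $\psi_i$ equals $z_2z_1^2+(z_2^2-2a_iz_2+1)z_1+z_2$. As a quadratic in $z_1$, it has coprime coefficients and discriminant
$$
\big(z_2^2-2(a_i+1)z_2+1\big)\big(z_2^2-2(a_i-1)z_2+1\big).
$$
For $0<a_i<2$ the discriminant has four distinct roots, so it is not a square. Hence $\psi_i$ is irreducible.

Each factor has bandwidth $3\times3$, and the product has bandwidth $7\times7$. The allocation $(N_1,N_2,N_3)=(8,8,32)$ meets the conditions of [1], since $N_i\ge8$ and $N=48$. However, the polynomials $\eta$ with frequencies in $\{-2,\dots,2\}^2$ that vanish at the 16 samples on $\mathcal S_1\cup\mathcal S_2$ form a space of dimension at least $25-16=9$. Every product $\psi_3\eta$ belongs to $\mathcal K$, so recovery always fails. For $M>3$, take further distinct levels $a_i\in(0,2)$, keep $N_1=N_2=8$, and replace $\psi_3$ by $\psi_3\cdots\psi_M$. Recovery then fails however large the other $N_i$ are.

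The total of $|\Lambda|-1$ samples predicted in [1] still suffices if it is allocated properly. One valid choice is
$$
N_i=|\Lambda_{\{1,\dots,i\}}|-|\Lambda_{\{1,\dots,i-1\}}|.
$$
Indeed, $|\Lambda_I|=\prod_l\big(1+\sum_{i\in I}w_{il}\big)$, where $w_{il}\ge0$ is the difference between the highest and lowest powers of $z_l$ in $\psi_i$. Expanding the product shows that the increase caused by adjoining a new index to $I$ is nondecreasing in $I$. Building any $I$ in increasing order of its elements then gives (5). In the example, this allocation is $(8,16,24)$.

## 4. Local representation of functions

The interpolation formula in Proposition 5 of [1] follows from (3). Let $k(\mathbf x,\mathbf y)=\phi_\Gamma(\mathbf x)^H\phi_\Gamma(\mathbf y)$ be the Dirichlet kernel.

**Proposition 5.** *Let $\mathcal S$ be irreducible with bandwidth $\Lambda$, and let $\Gamma\supset\Lambda$ be rectangular. Draw $P=|\Gamma|-|\Gamma:\Lambda|$ independent random samples of $\mathcal S$. Almost surely, the matrix $\mathbf K=[k(\mathbf x_s,\mathbf x_t)]$ is invertible, and for all $f\in\mathcal B_\Gamma$ and all $\mathbf x\in\mathcal S$,*
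$$
f(\mathbf x)=\big[f(\mathbf x_1)\ \cdots\ f(\mathbf x_P)\big]\,\mathbf K^{-1}\,\big[k(\mathbf x_1,\mathbf x)\ \cdots\ k(\mathbf x_P,\mathbf x)\big]^T .
$$

*Proof.* The features of points of $\mathcal S$ are annihilated by the coefficient vectors of the multiples of $\psi$. By (1), they lie in a space of dimension $P$. By (3), the columns of $\Phi=\Phi_\Gamma(\mathbf X)$ are almost surely a basis of that space. Then $\mathbf K=\Phi^H\Phi$ is invertible, and $\phi_\Gamma(\mathbf x)=\Phi\mathbf K^{-1}\Phi^H\phi_\Gamma(\mathbf x)$ for all $\mathbf x\in\mathcal S$. Multiply on the left by the transposed coefficient vector of $f$. ∎

## 5. Conclusion

The sampling theorem rests on one elementary fact: a trigonometric polynomial that is not divisible by the irreducible polynomial $\psi$ is almost surely nonzero at a random zero of $\psi$. Counting dimensions then recovers an irreducible surface from $|\Lambda|-1$ samples. A union is recovered exactly when every sub-union receives at least as many samples as it has degrees of freedom.
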